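\documentclass[10pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true, allcolors=black]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\tr}{tr}

\title{A Short Proof of the Substitute-State Theorem for Data-Driven
Continuous-Time Linear Quadratic Output Feedback Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xie, Ni, Yang and Xu solve the continuous-time linear quadratic regulator
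problem from noise-free input-output data by means of a filtered substitute
state. For a controllable and observable plant with $n$ states, $m$ inputs and a
fixed initial state, their main result is that the filtered vector determines the
state exactly, spans a space of dimension $(m+2)n$ under persistent excitation of
order $2n$, and carries an equivalent regulator problem on that space. This paper
gives a short proof based on one identity: the filtered plant state satisfies the
plant equation, up to a multiple of the impulse response of the filter. The proof
needs no observer, no pole placement and no distinction between single-channel
and multi-channel plants. Convergence of the associated policy iteration, from a
stabilizing gain, and value iteration, with diminishing steps and exhausting
constraint sets, is proved as well. Two of the original statements need a
qualification, as examples show. The sampled rank conditions hold for suitable
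sampling instants but not for all, and value iteration converges when it resets
to a positive definite matrix but can fail when it resets to a singular one.
\end{abstract}

\section{Introduction}\label{sec1}

The linear quadratic regulator (LQR) is computed from a model and implemented
with the state. When neither is available, both can be replaced by filtered
inputs and outputs. The filters come from adaptive observers \cite{Kre}, and
Rizvi and Lin \cite{RL} used them for policy iteration (PI) and value iteration
(VI) in continuous time. Lin, Lin and Huang \cite{LLH} proved that the map from
the filter state to the plant state is onto for a controllable plant, and
restated the problem as an LQR problem with a known input matrix. In these works
the state is recovered up to a decaying error.

With several outputs, the entries of the filter state are in general linearly
dependent. Gao et al.\ \cite{Gao} obtain a stabilizing controller by projecting
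onto the range of the data, assuming that the filtered signals are sufficiently
excited. Xie, Ni, Yang and Xu \cite{XNYX} work with a filter whose additional
autonomous block makes the recovery of the state exact. Their main result, which
we call the substitute-state theorem, has three parts.
\begin{itemize}
\item The plant state is the image of the filter state under a matrix of full row
rank \cite[Theorem 3.1]{XNYX}.
\item A persistently exciting (PE) input makes the filter state span exactly
$(m+2)n$ dimensions, and the projected data have full row rank and parameterize
all feedback gains \cite[Lemmas 3.4 and 3.7, Theorem 3.8]{XNYX}.
\item The projected state defines an equivalent, stabilizable and detectable LQR
problem \cite[Section 3.2, Lemmas 4.1 and 4.2]{XNYX}.
\end{itemize}
The proof in \cite{XNYX} starts from a Luenberger observer. It uses earlier
parameterization results, the continuous-time fundamental lemma \cite{RCW},
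recurrences for the coefficients of an adjugate matrix, impulse and limit
arguments for an invariant subspace, and rank tests before and after projection.

Chen, Liu, Wang, Lin and Fu \cite{Chen1} later found the corresponding dimension
$(m+1)n$ for the filter without the autonomous block. They count transfer
functions in polynomial spaces, and treat single-input and multi-input plants
separately. In \cite{Chen2} they avoid the dependence by designing a different
filter through a Sylvester equation. That construction needs distinct filter
poles outside the spectrum of the plant and a generic gain, and it recovers the
state asymptotically.

The contributions of this paper are as follows.
\begin{itemize}
\item Section \ref{sec3} derives all three parts from one change of coordinates.
The $pn$ states of the output filters are replaced by the $n$ entries of the
\emph{filtered plant state}. The resulting vector has $(m+2)n$ entries, which
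explains the dimension. Observability makes the change of coordinates injective,
and controllability makes the new entries independent. The matrix identities then
follow by comparing coefficients. The filter is that of \cite{XNYX}, with
arbitrary stable poles, and the orders of excitation are the same. The only
control-theoretic results used without proof are the basic criteria for
controllability, observability and detectability, and textbook Riccati theory
(Lemma \ref{lqr}).
\item Section \ref{sec4} proves the convergence of PI and VI, for which
\cite{XNYX} refers to \cite{LLH}. This section is included for completeness and
is not needed for Section \ref{sec3}.
\item Two statements of \cite{XNYX} are corrected. Excitation gives the sampled
rank only for suitable sampling instants, which we describe, and the convergence
of VI needs a hypothesis on the reset matrix, for which positive definiteness
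suffices. Section \ref{sec6} shows that the unqualified statements are false.
\end{itemize}

Several ingredients are known. Filtering both sides of a differential equation is
the classical state-variable filter method \cite{Young}, used for data-driven
stabilization in \cite{Bosso,Pos}. Here it is applied to the unmeasured state,
purely as a device of proof. The second half of the proof of Lemma \ref{indep}
reproves the rank condition of \cite{RCW} by the familiar elimination of the
state with its characteristic polynomial; compare \cite{UKS}. The eigenvector
argument for detectability is taken from \cite{XNYX}.

\medskip
\textbf{Notation.} $\mathbb{S}^n_+$ is the cone of positive semidefinite
$n\times n$ matrices, and $\succeq$ is the order it defines. The operator $\col$
stacks its arguments, $\adj$ is the adjugate, $M^\dagger$ is the pseudo-inverse,
and $\|\cdot\|$ is the spectral norm. We write $\partial=d/dt$ and
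$(h*w)_t=\int_0^t h_\tau w_{t-\tau}\,d\tau$. A vector signal has
\emph{independent entries} on an interval if no nontrivial linear combination of
its entries vanishes there identically. Equivalently, its values on the interval
span the whole space. Throughout, $d:=(m+2)n$.

\section{Problem Formulation and Preliminaries}\label{sec2}

This section fixes the problem and the filter, and records two standard tools.

\subsection{Problem Formulation}

The plant and the cost are
\begin{equation}\label{plant}
\dot x_t=Ax_t+Bu_t,\qquad y_t=Cx_t,\qquad
J=\int_0^\infty\bigl(y_t^\top Qy_t+u_t^\top Ru_t\bigr)\,dt,
\end{equation}
with $x_t\in\mathbb{R}^n$, $u_t\in\mathbb{R}^m$, $y_t\in\mathbb{R}^p$,
$Q\succeq0$ and $R\succ0$. Put $Q_x:=C^\top QC$. Inputs are continuous. As in
\cite{XNYX}, the initial state $x_0$ is unknown but fixed, and the matrices
constructed below may depend on it.

\begin{problem}\label{P1}
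Using only $u$ and $y$, find a feedback law that minimizes $J$.
\end{problem}

\begin{assumption}\label{as1}
$(A,B)$ is controllable, and $(A,C)$ and $(A,Q_x^{1/2})$ are observable.
\end{assumption}

\subsection{Model-Based State Feedback LQR}

\begin{lemma}[{\cite[Theorem 3.7]{KS}}]\label{lqr}
Let $(A,B)$ be stabilizable and $(A,Q_x^{1/2})$ detectable, and put
$\mathcal{R}_x(P):=A^\top P+PA+Q_x-PBR^{-1}B^\top P$. Then $\mathcal{R}_x(P)=0$
has exactly one solution $P_x^*\succeq0$. The gain $K_x^*:=R^{-1}B^\top P_x^*$
makes $A-BK_x^*$ Hurwitz, and $u=-K_x^*x$ attains the minimal cost
$x_0^\top P_x^*x_0$. Every solution of $\dot P=\mathcal{R}_x(P)$ with
$P(0)\succeq0$ exists for all $t\ge0$ and tends to $P_x^*$.
\end{lemma}

\subsection{The Input-Output Filter}\label{sec2_3}

Choose a monic Hurwitz polynomial $\Lambda$ of degree $n$. Let $(A_s,b_s)$ be its
controllable companion pair, and let $h$ be the impulse response of
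$1/\Lambda(s)$. Choose a controllable pair $(A_\epsilon,\eta_0^\epsilon)$ such
that $A_\epsilon$ has characteristic polynomial $\Lambda$. The filter of
\cite{XNYX} is
\[
\dot\eta^u=(I_m\otimes A_s)\eta^u+(I_m\otimes b_s)u,\qquad
\dot\eta^y=(I_p\otimes A_s)\eta^y+(I_p\otimes b_s)y,\qquad
\dot\eta^\epsilon=A_\epsilon\eta^\epsilon,
\]
started from $0$, $0$ and $\eta_0^\epsilon$. For
$\eta:=\col(\eta^u,\eta^y,\eta^\epsilon)\in\mathbb{R}^{(m+p+1)n}$ we write it as
\begin{equation}\label{filter}
\dot\eta=\mathcal{A}_s\eta+\mathcal{B}_s^uu+\mathcal{B}_s^yy,
\end{equation}
where all three matrices are known and $\mathcal{A}_s$ is Hurwitz. Two properties
will be used.
\begin{itemize}
\item[(F1)] A companion filter driven by a scalar $w$ from rest has the state
$\col\bigl((h*w)^{(k)}\bigr)_{k=0}^{n-1}$, and $\Lambda(\partial)(h*w)=w$.
\item[(F2)] The entries of $\eta^\epsilon$ solve $\Lambda(\partial)f=0$ by the
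Cayley--Hamilton theorem, and they are independent on every interval by
controllability. Hence they form a basis of the solutions. In particular, every
derivative of $h$ is a fixed linear function of $\eta^\epsilon$.
\end{itemize}

\subsection{Excitation and Sampling}

\begin{definition}[\cite{RCW}]
The input is PE of order $N$ on an open interval $\mathbb{I}\subseteq\mathbb{R}_+$
if it is $N-1$ times continuously differentiable there and
$\col(u,u^{(1)},\dots,u^{(N-1)})$ has independent entries on $\mathbb{I}$.
\end{definition}

Such inputs exist for every $N$, for instance $u_t=\col(t^{N},t^{2N},\dots,t^{mN})$.
The next lemma passes from signals to samples.

\begin{lemma}\label{sample}
Let $f:\mathbb{R}_+\to\mathbb{R}^r$ be continuous, with independent entries on
$\mathbb{I}$. Then $[f_{t_1},\dots,f_{t_T}]$ has rank $r$ in each of the
following cases.
\begin{itemize}
\item[\textup{(a)}] The instants include $r$ appropriately chosen points of
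$\mathbb{I}$, or form a sufficiently fine grid on an interval containing those
points.
\item[\textup{(b)}] $f$ is real analytic, $f_{t_1}\ne0$, $T\ge r$, and
$t_k=t_1+(k-1)\Delta t$ with $\Delta t>0$ outside a discrete set.
\end{itemize}
\end{lemma}

\begin{proof}
For (a), select a basis among the values of $f$ and use continuity. For (b),
Gaussian elimination on the Taylor series lets us assume that the entries of $f$
vanish at $t_1$ to orders $0=k_1<\dots<k_r$, with leading coefficients $1$. The
determinant of the first $r$ samples is then
\[
\Delta t^{\,k_1+\dots+k_r}\Bigl(\det\bigl[(j-1)^{k_i}\bigr]_{i,j=1}^r+O(\Delta t)\Bigr),
\qquad 0^0:=1.
\]
The inner determinant is nonzero: a combination of the monomials $s^{k_i}$ that
vanishes at $0,1,\dots,r-1$ has at most $r-1$ terms and $r-1$ positive roots, so
it is zero by Descartes' rule. Thus the sample determinant is a nonzero analytic
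function of $\Delta t$.
\end{proof}

\section{The Substitute State and the Equivalent LQR Problem}\label{sec3}

This section proves the substitute-state theorem, as Theorems \ref{thm1} and
\ref{thm2}.

\subsection{Coordinates and Rank of the Filtered Data}

Define
\[
z:=h*u,\qquad \xi:=h*x,\qquad \psi:=\col(\eta^u,\xi,\eta^\epsilon)\in\mathbb{R}^d .
\]
By (F1), the entries of $\eta^u$ are those of $z,\dots,z^{(n-1)}$, the entries of
$\eta^y$ are those of $C\xi,\dots,C\xi^{(n-1)}$, and
\begin{equation}\label{unfilter}
\Lambda(\partial)z=u,\qquad\Lambda(\partial)\xi=x .
\end{equation}

\begin{lemma}\label{coord}
Let $(A,C)$ be observable. There are matrices $M$ and $\Pi$, independent of the
input, such that $\eta=M\psi$ and $x=\Pi\psi$, and $M$ has full column rank.
\end{lemma}

\begin{proof}
Differentiating the convolution gives $\dot\xi=h*\dot x+x_0h$, that is,
\begin{equation}\label{key}
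\dot\xi=A\xi+Bz+x_0h .
\end{equation}
Hence
\begin{equation}\label{jets}
\xi^{(k)}=A^k\xi+\sum_{j=0}^{k-1}A^{k-1-j}\bigl(Bz^{(j)}+x_0h^{(j)}\bigr),
\qquad 0\le k\le n .
\end{equation}
By (F2), the sum is a fixed linear function of $\eta^u$ and $\eta^\epsilon$. So
$\eta^y$ and $x=\Lambda(\partial)\xi$ are fixed linear functions of $\psi$, which
defines $M$ and $\Pi$. If $M\col(v^u,v^\xi,v^\epsilon)=0$, the first and last
blocks give $v^u=0$ and $v^\epsilon=0$. By \eqref{jets}, the middle block then
gives $CA^kv^\xi=0$ for all $k<n$, so $v^\xi=0$.
\end{proof}

\begin{lemma}\label{indep}
Let $(A,B)$ be controllable. If $u$ is PE of order $2n$ on $\mathbb{I}$, then
$\psi$ has independent entries on $\mathbb{I}$. If $u$ is PE of order $2n+1$,
then so does $\col(\psi,u)$.
\end{lemma}

\begin{proof}
Put $N=n$ in the first case and $N=n+1$ in the second. Since
$u=\Lambda(\partial)z$ with $\Lambda$ monic of degree $n$, in both cases we must
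show that a relation
\[
\alpha(\partial)z+\beta\xi+\gamma\eta^\epsilon=0\quad\text{on }\mathbb{I}
\]
is trivial. Here $\beta,\gamma$ are constant rows and $\alpha(s)$ is a polynomial
row of degree less than $N$. Applying $\Lambda(\partial)$ removes $\eta^\epsilon$
and leaves, by \eqref{unfilter},
\[
\alpha(\partial)u+\beta x=0 .
\]
Let $\chi(s):=\det(sI-A)$. The plant equation gives
$\chi(\partial)x=\adj(\partial I-A)Bu$. Applying $\chi(\partial)$ therefore shows
that the polynomial row $\chi(s)\alpha(s)+\beta\adj(sI-A)B$ annihilates $u$. Its
degree is less than $n+N$, so it is zero by the PE condition. Thus
\[
\alpha(s)=-\beta(sI-A)^{-1}B .
\]
The left side is a polynomial and the right side tends to $0$ as $s\to\infty$, so
both vanish. Controllability gives $\beta=0$, and (F2) gives $\gamma=0$.
\end{proof}

For sampling instants $t_1,\dots,t_T$, let $E_0$, $U_0$ and $Y_0$ have the columns
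$\eta_{t_k}$, $u_{t_k}$ and $y_{t_k}$.

\begin{theorem}\label{thm1}
Under Assumption \ref{as1}, the following statements hold.
\begin{itemize}
\item[\textup{(a)}] There is a matrix $S$ such that $x_t=S\eta_t$ for every input
and every $t\ge0$. Every such $S$ has full row rank, and
\begin{equation}\label{iso}
\dot\eta=\mathcal{A}\eta+\mathcal{B}_s^uu,\qquad y=CS\eta,\qquad
\mathcal{A}:=\mathcal{A}_s+\mathcal{B}_s^yCS .
\end{equation}
\item[\textup{(b)}] There is a subspace $\mathcal{V}$ of dimension $d=(m+2)n$ that
contains $\eta_t$ for every input and every $t\ge0$. If $u$ is PE of order $2n$
on $\mathbb{I}$, then $\{\eta_t:t\in\mathbb{I}\}$ spans $\mathcal{V}$, and
$\rank E_0=d$ for suitable sampling instants. In that case $E_0$ has full row
rank if and only if $p=1$.
\item[\textup{(c)}] Let the rows of $F_1$ be an orthonormal basis of
$\mathcal{V}$, and put $\phi:=F_1\eta$ and $\Phi_0:=F_1E_0$. If $\rank E_0=d$,
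then $F_1$ can be computed from $E_0$, and $\Phi_0$ has full row rank. If $u$ is
PE of order $2n+1$ on $\mathbb{I}$, then $\col(\phi,u)$ has independent entries
there, and $\col(\Phi_0,U_0)$ has full row rank for suitable sampling instants.
In that case
\[
\im\begin{bmatrix}I_d\\K\end{bmatrix}\subseteq
\im\begin{bmatrix}\Phi_0\\U_0\end{bmatrix}
\quad\text{for every }K\in\mathbb{R}^{m\times d}.
\]
\end{itemize}
Suitable instants always exist, with $T=d$ in \textup{(b)} and $T=d+m$ in
\textup{(c)}. If $u$ is real analytic on $\mathbb{R}_+$, then for any $t_1$ and
any $T$ at least this large, the uniform grid is suitable for all $\Delta t$
outside a discrete set.
\end{theorem}

\begin{proof}
(a) Take $S=\Pi M^\dagger$. By controllability, $x_1=S\eta_1$ takes every value
in $\mathbb{R}^n$ as the input varies, so any such $S$ is onto. Substituting
$y=CS\eta$ in \eqref{filter} gives \eqref{iso}.

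(b) Take $\mathcal{V}=\im M$. It has dimension $d$ by Lemma \ref{coord}, and the
values of $\eta=M\psi$ span it by Lemma \ref{indep}. The matrix $E_0$ has
$d+(p-1)n$ rows.

(c) If $\rank E_0=d$, then $\im E_0=\mathcal{V}$, so a pivoted QR decomposition
of $E_0$ gives $F_1$, and $\rank\Phi_0=d$. Moreover $\phi=F_1M\psi$ with $F_1M$
invertible, so Lemma \ref{indep} applies to $\col(\phi,u)$.

The claims about sampling are Lemma \ref{sample} for $f=\psi$ and
$f=\col(\psi,u)$. These signals are analytic when $u$ is, and they never vanish
because $\eta^\epsilon$ does not.
\end{proof}

\begin{remark}[The explicit matrix of \cite{XNYX}]
The formula for $S$ in \cite[Theorem 3.1]{XNYX} is not needed here, but it also
follows from \eqref{key}. Let $\det(sI-A+LC)=\Lambda(s)$, and write
$\adj(sI-A+LC)=\sum_{k<n}D_ks^k$ and $\mathcal{D}(v):=[D_0v,\dots,D_{n-1}v]$.
Define $\mathcal{D}_\epsilon$ in the same way from $A_\epsilon$. Applying this
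adjugate to $(\partial I-A+LC)\xi=Bz+LC\xi+x_0h$ gives
\[
x=\sum_{k<n}D_k\bigl(Bz^{(k)}+LC\xi^{(k)}+x_0h^{(k)}\bigr).
\]
The Laplace transform of $\eta^\epsilon$ is
$\adj(sI-A_\epsilon)\eta_0^\epsilon/\Lambda(s)$, so
$\eta^\epsilon=\mathcal{D}_\epsilon(\eta_0^\epsilon)\col(h,\dots,h^{(n-1)})$.
Thus the invertibility of $\mathcal{D}_\epsilon(\eta_0^\epsilon)$, assumed in
\cite{XNYX}, is equivalent to the controllability of
$(A_\epsilon,\eta_0^\epsilon)$. With $B_i$ and $L_j$ denoting columns, we obtain
$x=S\eta$ for
\[
S=\bigl[\mathcal{D}(B_1),\dots,\mathcal{D}(B_m),\mathcal{D}(L_1),\dots,
\mathcal{D}(L_p),\mathcal{D}(x_0)\mathcal{D}_\epsilon(\eta_0^\epsilon)^{-1}\bigr],
\]
which is the matrix of \cite{XNYX}. It has full row rank by Theorem \ref{thm1}(a).
\end{remark}

\subsection{Equivalent LQR Problem}

Put $A_F:=F_1\mathcal{A}F_1^\top$, $B_F:=F_1\mathcal{B}_s^u$, $S_F:=SF_1^\top$ and
$Q_\phi:=S_F^\top Q_xS_F$. The matrix $B_F$ is known once $F_1$ is. With
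$G:=B_FR^{-1}B_F^\top$, define
\[
\mathcal{R}(\Sigma):=A_F^\top\Sigma+\Sigma A_F+Q_\phi-\Sigma G\Sigma .
\]

\begin{theorem}\label{thm2}
Under Assumption \ref{as1}, the following statements hold.
\begin{itemize}
\item[\textup{(a)}] For every input,
\begin{equation}\label{reduced}
\dot\phi=A_F\phi+B_Fu,\qquad x=S_F\phi,\qquad y^\top Qy=\phi^\top Q_\phi\phi .
\end{equation}
The matrix $S_F$ has full row rank, and $S_FA_F=AS_F$ and $S_FB_F=B$.
\item[\textup{(b)}] $(A_F,B_F)$ is stabilizable and $(A_F,Q^{1/2}CS_F)$ is
detectable.
\item[\textup{(c)}] The unique solution $\Sigma^*\succeq0$ of
$\mathcal{R}(\Sigma)=0$ and the optimal gain of \eqref{reduced} are
\[
\Sigma^*=S_F^\top P_x^*S_F,\qquad K^*=R^{-1}B_F^\top\Sigma^*=K_x^*S_F .
\]
The law $u=-K^*\phi$ coincides with $u=-K_x^*x$ and solves Problem \ref{P1}.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Since $\eta_t\in\mathcal{V}$, we have $\eta=F_1^\top\phi$. This gives
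\eqref{reduced}, and $S_F$ is onto for the same reason as $S$. Differentiating
$x=S_F\phi$ and $\eta=F_1^\top\phi$ gives
\[
AS_F\phi+Bu=S_F(A_F\phi+B_Fu),\qquad
\mathcal{A}F_1^\top\phi+\mathcal{B}_s^uu=F_1^\top(A_F\phi+B_Fu).
\]
These identities hold for every input, with the same matrices. So we may test
them on an input that is PE of order $2n+1$, whichever input was used to collect
the data. By Theorem \ref{thm1}(c) the coefficients of $\phi$ and $u$ must agree:
\[
AS_F=S_FA_F,\qquad B=S_FB_F,\qquad \mathcal{A}F_1^\top=F_1^\top A_F .
\]

(b) Let $\lambda\in\mathbb{C}$ with $\operatorname{Re}\lambda\ge0$. We first show
that
\begin{equation}\label{hidden}
A_Fv=\lambda v\ \text{ and }\ S_Fv=0\quad\Longrightarrow\quad v=0 .
\end{equation}
Indeed, $w:=F_1^\top v$ satisfies $Sw=0$, so
$\mathcal{A}_sw=\mathcal{A}w=\lambda w$. As $\mathcal{A}_s$ is Hurwitz, $w=0$ and
hence $v=0$.

Suppose that $(A_F-B_FK_x^*S_F)v=\lambda v$. Multiplying by $S_F$ gives
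$(A-BK_x^*)S_Fv=\lambda S_Fv$, so $S_Fv=0$, and \eqref{hidden} gives $v=0$. Thus
$K_x^*S_F$ is stabilizing. Suppose instead that $A_Fv=\lambda v$ and
$Q^{1/2}CS_Fv=0$. Then $AS_Fv=\lambda S_Fv$ and $Q_x^{1/2}S_Fv=0$. Observability
gives $S_Fv=0$, and again $v=0$. This is detectability.

(c) By (a), $\mathcal{R}(S_F^\top P_x^*S_F)=S_F^\top\mathcal{R}_x(P_x^*)S_F=0$.
By (b), Lemma \ref{lqr} applies to \eqref{reduced} and identifies this solution
as $\Sigma^*$. Finally, $R^{-1}B_F^\top\Sigma^*=R^{-1}B^\top P_x^*S_F=K_x^*S_F$.
\end{proof}

This completes the proof of the substitute-state theorem.

\section{Off-Policy Iteration Algorithms}\label{sec4}

In this section Assumption \ref{as1} holds and $\rank E_0=d$, which Theorem
\ref{thm1} provides under excitation of order $2n$. The algorithms are those of
\cite{XNYX}, without their stopping tests.

\subsection{Data Equations}

Let $\Phi_1$ have the columns $\dot\phi_{t_k}$, which are computed from the right
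side of \eqref{filter}. By \eqref{reduced},
\begin{equation}\label{data}
\Phi_1-B_FU_0=A_F\Phi_0,\qquad Y_0^\top QY_0=\Phi_0^\top Q_\phi\Phi_0 .
\end{equation}
In particular, if $\col(\Phi_0,U_0)\Gamma=\col(I_d,-K)$, then $\Phi_1\Gamma$ is
the closed-loop matrix $A_F-B_FK$. Since $\Phi_0$ has a right inverse,
$\Phi_0^\top X\Phi_0=0$ implies $X=0$. This turns each data equation below into
its model-based form.

\subsection{Policy Iteration Algorithm}

Given $K^i$, put $Z^i:=\Phi_1-B_F(K^i\Phi_0+U_0)$, solve
\begin{equation}\label{PI}
(Z^i)^\top\Sigma^i\Phi_0+\Phi_0^\top\Sigma^iZ^i+Y_0^\top QY_0
+\Phi_0^\top(K^i)^\top RK^i\Phi_0=0
\end{equation}
for $\Sigma^i$, and set $K^{i+1}:=R^{-1}B_F^\top\Sigma^i$.

\begin{proposition}\label{propPI}
If $A_F-B_FK^0$ is Hurwitz, then \eqref{PI} has a unique solution at every step,
every $K^i$ is stabilizing, $\Sigma^i$ decreases to $\Sigma^*$, and $K^i\to K^*$.
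\end{proposition}

\begin{proof}
The argument is Kleinman's \cite{Kle}; see also \cite[Appendix A]{LLH}. Put
\[
\mathcal{L}_K(\Sigma):=(A_F-B_FK)^\top\Sigma+\Sigma(A_F-B_FK)+Q_\phi+K^\top RK .
\]
By \eqref{data}, equation \eqref{PI} says $\mathcal{L}_{K^i}(\Sigma^i)=0$. For
stabilizing $K^i$ it has a unique solution, and $\Sigma^i\succeq0$. With
$D:=K^{i+1}-K^i$, completing the square gives
\begin{equation}\label{square}
\mathcal{L}_{K^{i+1}}(\Sigma^i)=\mathcal{R}(\Sigma^i)=-D^\top RD .
\end{equation}
Let $(A_F-B_FK^{i+1})v=\lambda v$ with $\operatorname{Re}\lambda\ge0$. The
Hermitian form of the left side of \eqref{square} is nonnegative at $v$, so
$Dv=0$. Then $(A_F-B_FK^i)v=\lambda v$, so $v=0$. Thus $K^{i+1}$ is stabilizing,
and
$\mathcal{L}_{K^{i+1}}(\Sigma^i)\preceq0=\mathcal{L}_{K^{i+1}}(\Sigma^{i+1})$
gives $\Sigma^i\succeq\Sigma^{i+1}\succeq0$. Hence $\Sigma^i$ and $K^i$ converge.
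By \eqref{square} the limit of $\Sigma^i$ is a zero of $\mathcal{R}$, so it is
$\Sigma^*$.
\end{proof}

\subsection{Value Iteration Algorithm}

Choose steps $\delta_i>0$ with $\sum\delta_i=\infty$ and $\sum\delta_i^2<\infty$.
Choose increasing sets $\mathcal{G}_j\subseteq\mathbb{S}^d_+$ that exhaust the
cone, in the sense that every bounded subset of $\mathbb{S}^d_+$ lies in one of
them. Given $\Sigma^i$, solve
\begin{equation}\label{VI}
\Phi_0^\top\Omega^i\Phi_0=(\Phi_1-B_FU_0)^\top\Sigma^i\Phi_0
+\Phi_0^\top\Sigma^i(\Phi_1-B_FU_0)+Y_0^\top QY_0
\end{equation}
for $\Omega^i$, and form $\Sigma^i+\delta_i(\Omega^i-\Sigma^iG\Sigma^i)$. If this
matrix lies in the current set $\mathcal{G}_j$, it becomes $\Sigma^{i+1}$.
Otherwise the iteration is reset: $\Sigma^{i+1}:=\bar\Sigma$, and $j$ increases
by one. The scheme goes back to Bian and Jiang \cite{BJ}. In \cite{XNYX} the
reset matrix is $\bar\Sigma=\Sigma^0$.

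\begin{proposition}\label{propVI}
If $\Sigma^0\succeq0$ and $\bar\Sigma\succ0$, then $\Sigma^i\to\Sigma^*$ and
$R^{-1}B_F^\top\Sigma^i\to K^*$. In particular, the algorithm of \cite{XNYX}
converges from every $\Sigma^0\succ0$.
\end{proposition}

As in \cite{BJ}, we compare the iterates with the Riccati flow. Since $\Sigma^*$
is singular, a small error could push an iterate out of the cone. We therefore
measure the error in a frame that contracts with the optimal closed loop.

\begin{proof}
By \eqref{data}, a step without reset is
$\Sigma^{i+1}=\Sigma^i+\delta_i\mathcal{R}(\Sigma^i)$. The matrix
$A_*:=A_F-G\Sigma^*$ is Hurwitz, and
\begin{equation}\label{shift}
\mathcal{R}(\Sigma^*+\Delta)=A_*^\top\Delta+\Delta A_*-\Delta G\Delta .
\end{equation}
Put $\Psi(t):=e^{A_*t}$ and $H:=\Psi G\Psi^\top$. Both $H$ and $\dot H$ are
$O(e^{-at})$ for some $a>0$.

\emph{Step 1: the flow.} Fix $X\succeq0$, let $\dot\Sigma=\mathcal{R}(\Sigma)$
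with $\Sigma(0)=X$, and write $\Sigma(t)=\Sigma^*+\Psi^\top\Theta\Psi$. Then
$\dot\Theta=-\Theta H\Theta$ by \eqref{shift}. By Lemma \ref{lqr} there is a time
$\tau$ at which $\Delta:=\Sigma(\tau)-\Sigma^*$ satisfies
$\|\Delta\|\int_0^\infty\|H\|<1$. Solving the equation from that time gives
\[
\Theta(\tau+t)=\Psi(\tau)^{-\top}\Delta
\Bigl(I+\int_0^tH(s)\,ds\;\Delta\Bigr)^{-1}\Psi(\tau)^{-1}.
\]
So $\Theta$ is bounded, and hence so is $\ddot\Theta$.

Let $\dot\Xi=H\Theta\Xi$ with $\Xi(0)=I$. Then $\Xi$ is bounded, because
$\|H\Theta\|$ is integrable. The matrix $V:=\Psi^{-1}\Xi$ satisfies
$\dot V=-(A_F-G\Sigma)V$, so
$\partial(V^\top\Sigma V)=V^\top(Q_\phi+\Sigma G\Sigma)V\succeq0$. Therefore
$V^\top\Sigma V\succeq X$, which gives
\begin{equation}\label{lower}
\Sigma(t)\succeq\kappa\,\Psi(t)^\top\Psi(t),\qquad
\kappa:=\lambda_{\min}(X)\big/\sup\nolimits_t\|\Xi(t)\|^2 .
\end{equation}

\emph{Step 2: the iterates.} Run the recursion without resets from $\Sigma^k$.
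For $i\ge k$ put $\tau_i:=\delta_k+\dots+\delta_{i-1}$, write
$\Sigma^i=\Sigma^*+\Psi(\tau_i)^\top\Theta_i\Psi(\tau_i)$, and let
$e_i:=\|\Theta_i-\Theta(\tau_i)\|$. By \eqref{shift},
\[
\Psi(\delta_i)^\top\Theta_{i+1}\Psi(\delta_i)
=\Theta_i+\delta_i\bigl(A_*^\top\Theta_i+\Theta_iA_*-\Theta_iH(\tau_i)\Theta_i\bigr).
\]
As long as $e_i\le1$, this gives
$\Theta_{i+1}=\Theta_i-\delta_i\Theta_iH(\tau_i)\Theta_i+O(\delta_i^2)$. The values
$\Theta(\tau_i)$ satisfy the same relation by Taylor's formula. Subtracting,
\[
e_{i+1}\le(1+c\,\delta_ie^{-a\tau_i})\,e_i+c\,\delta_i^2 ,
\]
with $c$ independent of $i$ and $k$. Also
$\sum_i\delta_ie^{-a\tau_i}\le e^{a\sup_i\delta_i}/a$. By induction there is a
constant $c'$, depending on $X$ but not on $k$, such that
\begin{equation}\label{track}
\sup_{i\ge k}e_i\le c'\Bigl(\|\Sigma^k-X\|+\sum_{i\ge k}\delta_i^2\Bigr)
\end{equation}
whenever the right side is at most $1$. In that case the $\Theta_i$ are bounded
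independently of $k$, and $\Sigma^i\to\Sigma^*$ because $\tau_i\to\infty$.

\emph{Step 3: the resets.} Take $X=\bar\Sigma$, so that $\kappa>0$. Consider the
recursion started from $\Sigma^k=\bar\Sigma$ with $k$ large. By \eqref{lower} and
\eqref{track}, its iterates are bounded independently of $k$ and satisfy
$\Sigma^i\succeq(\kappa-e_i)\Psi(\tau_i)^\top\Psi(\tau_i)\succ0$. They lie in
$\mathcal{G}_j$ once $j$ is large. A reset with large $k$ and $j$ is therefore
the last one, so there are only finitely many resets.

From then on the iterates follow the recursion and stay in $\mathbb{S}^d_+$. Let
$W\succ0$ solve $A_*W+WA_*^\top=-I$. By \eqref{shift},
\[
0\le\tr(W\Sigma^{i+1})\le\tr(W\Sigma^i)-\delta_i\tr(\Sigma^i-\Sigma^*).
\]
Since $\sum\delta_i=\infty$, we have $\tr(\Sigma^i-\Sigma^*)<1$ infinitely often.
So a subsequence converges to some $X\succeq0$. Step 2, applied to this $X$ and a
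late index $k$ of the subsequence, gives $\Sigma^i\to\Sigma^*$.
\end{proof}

\section{Further Discussion}\label{sec5}

\textbf{The filter without its autonomous block.} If $x_0=0$, the terms in $h$
disappear from \eqref{jets}. Then $\col(\eta^u,\eta^y)$ is an injective linear
image of $\col(\eta^u,\xi)$, and Lemma \ref{indep} shows that it spans $(m+1)n$
dimensions under excitation of order $2n$. This recovers the count of
\cite{Chen1} for all $m$ and $p$ at once.

\medskip
\textbf{Unknown order.} The filter of Section \ref{sec2_3} presupposes $n$.
Suppose instead that $\Lambda$ has any degree $r$ such that
$\col(C,CA,\dots,CA^{r-1})$ has rank $n$, for instance an upper bound on $n$.
Then $\psi$ has $(m+1)r+n$ entries. Lemma \ref{coord} holds with $k\le r$ in
\eqref{jets}, and the proof of Lemma \ref{indep} applies with $N=r$. Under
excitation of order $n+r$ and suitable sampling, the order of the plant is
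therefore $n=\rank E_0-(m+1)r$.

\medskip
\textbf{Scope.} The subspace $\mathcal{V}$ and the matrix $S$ depend on $x_0$.
Here, as in \cite{XNYX}, exact optimality concerns the plant and filter started
from the initial states of the experiment, which includes continuing the
experiment under the learned law. The discussion of trajectory generation in
\cite[Section 5]{XNYX} is not treated.

\section{Two Examples}\label{sec6}

These examples show why Theorem \ref{thm1} and Proposition \ref{propVI} contain
qualifications that are absent from \cite{XNYX}.

\subsection{An Exciting Input with Deficient Samples}

Take $\dot x=u$, $y=x$, $Q=R=1$ and $\Lambda(s)=s+1$, so that $d=3$. The input
$u_t=\cos t+\cos2t$ is PE of order $4$ on every interval. Both $u$ and $y$ have
period $2\pi$, so $\eta_t$ is a $2\pi$-periodic vector plus $e^{-t}$ times a
constant vector. With $\Delta t=2\pi$ we get $\rank E_0\le2$ for every $T$. Thus
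the sampled rank statements of \cite{XNYX} cannot hold for every uniform grid.

\subsection{A Singular Reset Matrix}

Proposition 4.6 of \cite{XNYX} asserts convergence of VI for every
$\bar\Sigma=\Sigma^0\succeq0$, and \cite[Theorem 3.13]{Chen2} makes the analogous
assertion for its filter. Take any plant satisfying Assumption \ref{as1} with
$p=1$, $n\ge2$ and $Q=1$, and let $\bar\Sigma=\Sigma^0=0$. The rows $c:=CS_F$ and
$b:=cA_F=CAS_F$ are linearly independent, because $(A,C)$ is observable and $S_F$
is onto.

From $\Sigma^i=0$ the next candidate is $\delta_ic^\top c$. If it is accepted,
the following candidate has the form
\[
\theta\,c^\top c+\delta_i\delta_{i+1}(b^\top c+c^\top b),\qquad\theta\in\mathbb{R}.
\]
This matrix is indefinite, so it lies in no $\mathcal{G}_j$ and the iteration
resets to $0$. Every iterate is therefore $0$ or $\delta_{i-1}c^\top c$, and
$\Sigma^i\to0\ne\Sigma^*$.

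\section{Conclusion}\label{sec7}

The substitute state of \cite{XNYX} is an injective linear image of the filtered
input with its derivatives, the filtered plant state and the free response of the
filter. For a controllable and observable plant, this description yields the
exact state parameterization, the dimension $(m+2)n$ and the equivalent LQR
problem in a few steps. With suitable sampling, PI converges from a stabilizing
gain and VI converges with a positive definite reset matrix. All of this concerns
exact data. Lower bounds on the smallest singular value of $\Phi_0$, which an
analysis with noise would need, are left open.

\end{document}
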